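\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\cH{\mathcal H}
\def\cM{\mathcal M}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\def\cD{\mathcal D}
\def\ve{\varepsilon}
\def\wh{\widehat}
\def\ls{\underline{\sigma}}
\def\us{\overline{\sigma}}
\def\dist{\mathrm{dist}}
\def\one{\mathbf 1}

\begin{document}
\title{Improved estimation after model selection\\ for a L\'evy regression in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the James--Stein improvement survives model selection when the noise is a L\'evy process of unknown law. For any finite family of linear models in a space of dimension $d\ge3$, we construct one correction that lowers the quadratic risk of every selection rule which discards the models whose lack of fit exceeds a given level. The improvement holds for every signal, every observation time and every L\'evy noise with given bounds on its variance and third moment. The models need not be nested, and the noise need not have a Brownian part. The gain has the James--Stein constant $(d-2)^2$ up to an arbitrarily small loss, and this constant is optimal. For penalized least squares we also treat families without a largest model. Moment assumptions alone are not enough: under them, Mallows' order selection is admissible in every dimension.
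\end{abstract}

\noindent{\bf AMS (2010) Subject Classification:} primary 62G08; secondary 62C15, 62J07.

\section{Introduction}

A $1$-periodic signal $S\in L_2[0,1]$ is observed during $n$ periods through
\begin{equation}\label{model}
dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,
\end{equation}
where $\xi$ is a centred L\'evy process of unknown law. Since the regularity of $S$ is also unknown, one computes many least squares estimators and lets the data choose among them. This approach goes back to Akaike \cite{Ak} and Mallows \cite{Ma}. For continuous time models with jumps it was developed by Konev and Pergamenshchikov \cite{KP}.

Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} proposed to combine this selection with James--Stein shrinkage \cite{JS,St}, in the form introduced in \cite{Pc}. Their improvement theorem concerns one fixed estimator, signals in a ball, and noise with a non-degenerate Brownian part. The comparison of the procedures after selection is made there by simulation only. This leaves the main question open: can the selection procedure itself be improved, for all signals and all noise laws at once?

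The two difficulties in this question have been studied separately. Without selection, shrinkage under non-Gaussian noise was treated by Stein \cite{St}, Brown \cite{Br}, Evans and Stark \cite{ES}, and Fathi, Goldstein, Reinert and Saumard \cite{FGRS}. With selection, the closest results concern Gaussian noise and nested models. Sclove, Morris and Radhakrishnan \cite{SMR} improved the preliminary test between two models. Chen, Klusowski and Tan \cite{CKT} improved AIC and BIC for a chain of models whose dimensions differ by at least three. Their proof uses a Gaussian integration by parts formula for discontinuous estimators; see \cite{MH,Ti}. In \eqref{model}, however, one impulse affects many Fourier coefficients at once, so the errors are neither Gaussian nor independent. We show that the natural method, applying the James--Stein formula in the selected model, then fails, however weak the jumps are.

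Our aim is to give a positive answer nevertheless. Theorem \ref{T1} provides one correction that improves, simultaneously, all procedures which discard badly fitting models. These include AIC, BIC, hard thresholding, stepwise regression and least squares after the Lasso, with an arbitrary dictionary. Theorems \ref{T2} and \ref{T3} treat penalized selection when the family has no largest model. Apart from moments, the only property of the noise that we use is that an infinitely divisible law cannot be bounded. Theorem \ref{T5} shows that such a property is needed.

The main step is to add a bounded term to the selected estimator so that it stays in the selected model while its degrees of freedom become, at every signal, almost as large as the dimension of a maximal model. We do this by induction on the family of models, without integration by parts. Two ideas are borrowed from the theory of $N$-body Schr\"odinger operators: induction over clusters with a conical partition of unity, as in Froese and Herbst \cite{FH}, and the geometric construction of Graf \cite{Gr}.

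Section 2 specifies the noise. Sections 3 and 4 state the improvement theorems, and Section 5 examines their sharpness. Section 6 develops the main tool, and Section 7 contains the proofs of the theorems. Auxiliary facts are proved in the Appendix.

\section{Noise process model}

Write $\xi_t=\sigma_1w_t+\sigma_2z_t$ with $\sigma_1,\sigma_2\ge0$. Here $w$ is a standard Brownian motion and $z$ is an independent compensated pure jump L\'evy process with L\'evy measure $\Pi$. Put $\Pi(f)=\int f\,d\Pi$. For fixed $0<\ls\le\us$ and $\kappa>0$, let $\cQ$ be the class of all laws of $\xi$ such that
\begin{equation}\label{class}
\Pi(x^2)=1,\qquad \Pi(|x|^3)\le\kappa,\qquad \ls\le\sigma:=\sigma_1^2+\sigma_2^2\le\us .
\end{equation}
In \cite{PPP} the lower bound is imposed on $\sigma_1^2$, and a sixth moment is assumed. Here $\sigma_1$ may vanish. The risk of an estimator is
$$\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2,$$
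where $\|\cdot\|$ is the norm of $L_2[0,1]$.

Let $\cH$ be the span of bounded orthonormal functions $\phi_1,\dots,\phi_d$, extended periodically. We identify $\cH$ with $\mathbb R^d$ and denote its norm by $|\cdot|$. The orthogonal projection onto a subspace $V$ is $P_V$. The least squares estimator in $\cH$ is
$$\wh S_\cH=\sum_{j=1}^d\wh\theta_j\phi_j,\qquad \wh\theta_j=\frac1n\int_0^n\phi_j(t)\,dy_t .$$
We normalize it as
\begin{equation}\label{X}
X=\sqrt n\,\wh S_\cH=\theta+\zeta,\qquad \theta=\sqrt n\,P_\cH S,\qquad \zeta_j=\frac1{\sqrt n}\int_0^n\phi_j(t)\,d\xi_t .
\end{equation}
We use two conditions on a class of laws of $\zeta$.

\medskip
\noindent$\mathbf N_1$) \emph{There is $\mu\ge1$ such that every law in the class has mean zero, covariance $\sigma I$ for some $\sigma\ge\ls$, and $\E|\zeta|^3\le\mu$.}

\medskip
\noindent$\mathbf N_2$) \emph{For every $t>0$, the probability $\P(|\langle u,\zeta\rangle|>t)$ is bounded away from zero over all unit vectors $u$ and all laws in the class.}

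\begin{proposition}\label{Pnoise}
The laws of the vectors $\zeta$ in \eqref{X}, for all $Q\in\cQ$ and $n\ge1$, form a class satisfying $\mathbf N_1$) and $\mathbf N_2$). Moreover, for $f\in\cH$ with $\|f\|=1$,
\begin{equation}\label{third}
\E|\langle f,\zeta\rangle|^3\le\us^{3/2}\Big(2+\frac{\kappa}{\sqrt n}\sup_t|f(t)|\Big).
\end{equation}
\end{proposition}

Our estimators have the form
\begin{equation}\label{Sstar}
S^*=\wh S-n^{-1/2}H(X),
\end{equation}
where $\wh S$ is the procedure to be improved and $H:\cH\to\cH$ is a bounded Borel map. If $\wh S-\wh S_\cH$ is orthogonal to $H(X)$, expanding the square gives
\begin{equation}\label{gain}
\begin{gathered}
\cR_Q(S^*,S)=\cR_Q(\wh S,S)-\frac{G(\theta)}n,\\
G(\theta)=\E\big(2\langle\zeta,H(X)\rangle-|H(X)|^2\big).
\end{gathered}
\end{equation}

\begin{remark}
The correction depends only on the Fourier coefficients. We never use the fact that the jumps are visible in a continuous record. The proofs of Theorems \ref{T1} and \ref{T2} apply to any observation $X=\theta+\zeta$ satisfying $\mathbf N_1$)--$\mathbf N_2$), in particular to linear regression whose errors are L\'evy increments on a regular grid.
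\end{remark}

\section{Improved estimation}

Let $(V_m)_{m\in\cM}$ be a finite family of distinct subspaces of $\cH$, called models. Put $P_m=P_{V_m}$ and $\wh S_m=P_m\wh S_\cH$. Fix a level $T>0$, which may be arbitrarily large. A model is \emph{plausible} at $x$ if $\dist(x,V_m)\le T$. Set
$$W(x)=\bigcap\{V_m:\ \dist(x,V_m)\le T\},$$
with $W(x)=\cH$ if no model is plausible. We call an estimator $\wh S$ \emph{faithful} if
\begin{equation}\label{faith}
P_{W(X)}\wh S=P_{W(X)}\wh S_\cH .
\end{equation}
Thus it agrees with least squares in the directions that all plausible models retain. In the other directions it may be any measurable function of the observations.

\begin{theorem}\label{T1}
Let $d\ge3$ and $0<\ve<1$. There exist $B>0$ and a bounded Borel map $H$ with $H(x)\in W(x)$ such that, for every faithful estimator $\wh S$, every $n\ge1$, every $Q\in\cQ$ and every $S\in L_2[0,1]$, the estimator \eqref{Sstar} satisfies
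\begin{equation}\label{main}
\cR_Q(S^*,S)\le\cR_Q(\wh S,S)-\frac{(1-\ve)(d-2)^2\ls^2}{n\,(B+n\|S\|^2)} .
\end{equation}
The pair $(H,B)$ depends only on $\cH$, the models, $T$, $\cQ$ and $\ve$.
\end{theorem}

\begin{remark}
The following procedures are faithful for a suitable $T$, provided their tuning constants are bounded in the scale \eqref{X}.
\begin{enumerate}
\item Any rule that selects $\cH$ or a plausible model and fits it by least squares, and any data-dependent average of such fits. This covers the minimization of $\dist^2(X,V_m)+p_m$ when $\cH$ is a candidate and the penalties, possibly random, lie in $[0,T^2]$.
\item Least squares after the Lasso, and forward stepwise regression stopped by a threshold, for any finite dictionary spanning $\cH$. The models are the spans of subsets of the dictionary. The Lasso residual and the final stepwise residual have bounded scalar products with all dictionary elements, hence bounded norm.
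\item Any stationary point of the SCAD criterion \cite{FL}. Its residual is bounded and is orthogonal to the span of the elements with large coefficients, and this span is plausible.
\end{enumerate}
For a selection rule we have $W(X)\subset V_{\wh m}$, so $S^*$ stays in the selected model.
\end{remark}

\begin{remark}\label{RB}
The constant $B$ is not explicit, and in this generality it must be large. The rule that selects $\{0\}$ when $|X|\le T$, and $\cH$ otherwise, has risk $n^{-1}\E|\zeta|^2\one_{\{|\zeta|>T\}}$ at $S=0$. Taking Brownian noise, we see that \eqref{main} forces $B$ to grow at least exponentially in $T^2$. Theorem \ref{T3} gives polynomial constants when small models are excluded.
\end{remark}

\section{Model selection}

The whole space is often not a candidate. This happens, for example, when one bounds the number of regressors, change points or leaves of a tree. We now treat penalized selection in such families. Fix real numbers $p_m$ and an ordering of $\cM$, and let $\wh m$ be the first maximizer of
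\begin{equation}\label{crit}
n\|\wh S_m\|^2-p_m .
\end{equation}
A model is \emph{maximal} if no other model contains it.

\begin{theorem}\label{T2}
Assume that the smallest dimension $k$ of a maximal model is at least $3$. For any penalties and any $0<\ve<1$ there exist $B>0$ and a bounded Borel map $H$ such that $S^*=\wh S_{\wh m}-n^{-1/2}H(X)$ belongs to $V_{\wh m}$ and, for all $n\ge1$, $Q\in\cQ$ and $S\in L_2[0,1]$,
$$\cR_Q(S^*,S)\le\cR_Q(\wh S_{\wh m},S)-\frac{(1-\ve)(k-2)^2\ls^2}{n\,(B+n\|S\|^2)} .$$
\end{theorem}

When all models have dimension at least four, a scalar factor is enough. It is computed from the value of the criterion \eqref{crit}.

\begin{theorem}\label{T3}
Assume that $4\le d_*\le\dim V_m\le d^*$ and $p_m\ge0$ for all $m$, and that each model has an orthonormal basis bounded by $\overline\phi$. Put
$$\mu_0=\us^{3/2}\Big(2+\frac{\kappa\overline\phi}{\sqrt n}\Big),\qquad \ell=\frac{40\mu_0\sqrt{d^*}}{\ls},\qquad B=\ell^2+\max_mp_m,$$
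and
$$S^*=\Big(1-\frac{(d_*-3)\ls/5}{n\|\wh S_{\wh m}\|^2-p_{\wh m}+B}\Big)\wh S_{\wh m}.$$
Then, for all $Q\in\cQ$ and $S\in L_2[0,1]$,
$$\cR_Q(S^*,S)\le\cR_Q(\wh S_{\wh m},S)-\frac{(d_*-3)^2\ls^2}{20\,n\,(B+n\|S\|^2)} .$$
\end{theorem}

Neither the number of models nor the angles between them enter this bound.

We turn to the weighted estimators $\wh S_\lambda=\sum_{j=1}^n\lambda(j)\wh\theta_j\phi_j$ of \cite{KP,PPP}. Here $(\phi_j)$ is an orthonormal sequence of bounded functions, and $\lambda$ runs over a finite set $\Lambda\subset[0,1]^n$. The least squares selection procedure chooses $\wh\lambda$ by minimizing
\begin{equation}\label{J}
n\sum_{j=1}^n(1-\lambda(j))^2\,\wh\theta_j^{\,2}+\wh\sigma\sum_{j=1}^n\big(2\lambda(j)+\delta\lambda^2(j)\big),\qquad 0\le\delta\le1 .
\end{equation}
We allow any variance estimator $\wh\sigma$ with values in $[0,\us]$.

\begin{corollary}\label{C1}
Assume that $\Lambda$ has a coordinatewise largest element and that its first $d\ge3$ weights equal one. Then, for every $0<\ve<1$, there are $H$ and $B$ such that \eqref{main} holds with $\wh S=\wh S_{\wh\lambda}$ for all $Q\in\cQ$ and all $S$.
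\end{corollary}

\begin{remark}
A largest element can always be added to $\Lambda$. Since the comparison holds for each pair $(Q,S)$, every oracle inequality and every upper bound on the robust risk $\sup_{Q\in\cQ}\cR_Q$ passes from $\wh S$ to $S^*$ without loss. In particular, the correction preserves asymptotic efficiency.
\end{remark}

\section{Sharpness of the results}

The least squares estimator $\wh S_\cH$ is faithful. The following classical consequence of the van Trees and Hardy inequalities therefore shows that the condition $d\ge3$ and the constant in \eqref{main} cannot be improved.

\begin{proposition}\label{T4}
Let $Q$ be the Brownian law with $\sigma=\ls$. Suppose that, for some $c,B>0$, an estimator $\widetilde S$ satisfies
$$\cR_Q(\widetilde S,S)\le\cR_Q(\wh S_\cH,S)-\frac{c}{n\,(B+n\|S\|^2)}\qquad\text{for all }S\in\cH .$$
Then $d\ge3$ and $c\le(d-2)^2\ls^2$.
\end{proposition}

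Without selection, $\mathbf N_1$) suffices for a uniform improvement when $d\ge3$, since for a single model our proof does not use $\mathbf N_2$). After selection, moment conditions may leave no room for any improvement.

\begin{theorem}\label{T5}
Let $d\ge1$, $\mu>d^{3/2}$ and $p>1$. For $x\in\mathbb R^d$ let $m(x)$ be the first maximizer of $x_1^2+\dots+x_m^2-pm$ over $0\le m\le d$, and put
$$A(x)=(x_1,\dots,x_{m(x)},0,\dots,0).$$
Suppose that a map $\widetilde A:\mathbb R^d\to\mathbb R^d$ satisfies
$$\E|\widetilde A(\theta+\zeta)-\theta|^2\le\E|A(\theta+\zeta)-\theta|^2$$
for all $\theta$ and all finitely supported laws with mean zero, covariance $I$ and $\E|\zeta|^3\le\mu$. Then $\widetilde A=A$.
\end{theorem}

The choice $p=2$ is Mallows' rule. Finally, we show that the James--Stein formula with the selected dimension cannot replace our construction.

\begin{proposition}\label{T6}
Let $\phi_1\equiv1,\phi_2,\phi_3,\phi_4$ be the first functions of the trigonometric basis, and let $V_m$ be the span of the first $m$ of them. Put $\wh m=4$ if $|X_4|>T$ and $\wh m=3$ otherwise. For any $n$, any $T>0$ and any constants $\alpha_3\ne\alpha_4$, there exist $Q\in\cQ$, with $\sigma=\ls$ and arbitrarily small $\sigma_2$, and a constant signal $S$ at which the estimator
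$$\Big(1-\frac{\alpha_{\wh m}}{n\|\wh S_{\wh m}\|^2}\Big)\wh S_{\wh m}$$
has a larger risk than $\wh S_{\wh m}$.
\end{proposition}

\section{Degrees of freedom after selection}

In this section $\cH$ is any Euclidean space, $X=\theta+\zeta$, and the law of $\zeta$ runs over a class satisfying $\mathbf N_1$)--$\mathbf N_2$). All constants are uniform over this class. Note that $\E|\zeta|^j\le\mu$ for $j=1,2,3$, so that $\sigma\dim\cH\le\mu$.

Put $q_m(x)=|P_mx|^2-p_m$, let $m(x)$ be the first maximizer of $q_m(x)$, and set
$$A(x)=P_{m(x)}x,\qquad D=\langle\zeta,A(X)-A(\theta)\rangle .$$
Then $\E D=\E\langle\zeta,A(X)\rangle$, so $\E D/\sigma$ is the number of degrees of freedom of the selected estimator. The next identity refines the known monotonicity of such maps; compare \cite{HS}.

\begin{lemma}\label{Lmon}
With $m=m(\theta)$ and $l=m(X)$,
\begin{equation}\label{mon}
2D=[q_l(X)-q_m(X)]+[q_m(\theta)-q_l(\theta)]+|P_l\zeta|^2+|P_m\zeta|^2 .
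\end{equation}
All four terms are nonnegative.
\end{lemma}

\begin{proof}
Subtract the second of the identities
$$q_l(X)-q_l(\theta)=2\langle P_lX,\zeta\rangle-|P_l\zeta|^2,\qquad q_m(X)-q_m(\theta)=2\langle P_m\theta,\zeta\rangle+|P_m\zeta|^2$$
from the first. The brackets are nonnegative by the choice of $l$ and $m$.
\end{proof}

Stein's argument needs more than two degrees of freedom, and $A$ may have fewer near a small model. The next proposition repairs this. Call a map $b:\cH\to\cH$ \emph{tangent} if it is bounded, Borel, and $b(x)\in V_{m(x)}$ for all $x$. For such $b$ and $\tau>0$ put
$$Y=\min(D,\tau)+\langle\zeta,b(X)\rangle,\qquad \cD(\theta;b,\tau)=\E Y .$$

\begin{proposition}\label{Pkey}
Let $k$ be the smallest dimension of a maximal model. For every $\ve>0$ there exist a tangent map $b$ and $\tau>0$ such that
$$\cD(\theta;b,\tau)\ge k\sigma-\ve$$
for all $\theta\in\cH$ and all laws in the class.
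\end{proposition}

\begin{proof}
We use induction on the number of models, for all spaces and all noise classes at once. It suffices to obtain the bound with $4\ve$ in place of $\ve$.

\medskip
\emph{Step 1: reduction.} Let $L=\bigcap_mV_m$, and let $F$ be the orthogonal complement of $L$ in $\sum_mV_m$. Then $V_m=L\oplus V'_m$ with $V'_m\subset F$, and $m(x)$ depends only on $P_Fx$. Moreover, $D=|P_L\zeta|^2+D'$, where $D'$ corresponds to the family $(V'_m)$, the point $P_F\theta$ and the noise $P_F\zeta$. This noise satisfies $\mathbf N_1$)--$\mathbf N_2$) in $F$. Also,
$$\E\min(|P_L\zeta|^2,t^2)\ge\sigma\dim L-\mu/t .$$
Hence a pair $(b',\tau')$ for $(V'_m)$ gives the pair $(b'\circ P_F,\tau'+t^2)$ for $(V_m)$, with an additional loss $\mu/t$ that can be made arbitrarily small.

For a single model $F=\{0\}$, and the assertion follows. From now on we assume that there are at least two models and that
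\begin{equation}\label{red}
\bigcap_mV_m=\{0\},\qquad\sum_mV_m=\cH .
\end{equation}

\medskip
\emph{Step 2: large signals near one direction.} Fix a unit vector $\omega$, and let $\cM(\omega)$ be the set of models maximizing $|P_m\omega|$. Split it into the nonempty classes
$$\cM_a=\{m\in\cM(\omega):\ P_m\omega=a\}.$$
Each class is a proper subfamily of $\cM$. Otherwise $a\in\bigcap_mV_m$, so $a=0$ and $\omega$ is orthogonal to all models, contrary to \eqref{red}. Furthermore, if $m\in\cM_a$ and $V_m\subset V_l$, then the maximality of $|P_m\omega|$ gives $P_l\omega=a$. Thus the maximal members of $\cM_a$ are maximal in $\cM$ and have dimension at least $k$.

Apply the induction hypothesis to each $\cM_a$, with the inherited penalties and ordering. We obtain a pair $(b_a,\tau_a)$ whose variable $Y_a$ satisfies $\E Y_a\ge k\sigma-\ve$ for all $\theta$. Define
$$b_\omega(x)=b_a(x)\ \text{ if }m(x)\in\cM_a,\qquad b_\omega(x)=0\ \text{ if }m(x)\notin\cM(\omega).$$
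When $m(x)\in\cM_a$, selection within $\cM_a$ also returns $m(x)$. Therefore $b_\omega$ is tangent.

Let $\beta=\max_a\sup_x|b_a(x)|$ and $\tau_0=\max_a\tau_a$, and let $c$ be the constant of Lemma \ref{Lsmall}. Choose $\tau_\omega>\tau_0$ so large that, for all laws in the class,
\begin{equation}\label{tau}
\E\big(2\beta|\zeta|-\tau_\omega+\tau_0\big)_+\le\ve,\qquad c\,\tau_\omega-\beta\mu\ge\mu .
\end{equation}
By continuity there are an open neighbourhood $U_\omega$ of $\omega$ on the sphere and numbers $\gamma,R_\omega>0$ with the following property. If $\theta/|\theta|\in U_\omega$ and $|\theta|\ge R_\omega$, then $m(\theta)\in\cM(\omega)$ and
$$|(P_l-P_m)\theta|\ge\gamma|\theta|\qquad\text{whenever }P_l\omega\ne P_m\omega .$$
Enlarge $R_\omega$ so that $2c\gamma R_\omega\ge4\tau_\omega+c^{-2}$. We claim that for all such $\theta$
\begin{equation}\label{cone}
\cD(\theta;b_\omega,\tau_\omega)\ge k\sigma-2\ve .
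\end{equation}
Let $m=m(\theta)\in\cM_a$, and let $Y$ correspond to $(b_\omega,\tau_\omega)$. There are two cases.

Suppose first that $q_m(\theta)-q_l(\theta)\ge2\tau_\omega$ for all $l\notin\cM_a$. If $m(X)\in\cM_a$, the selections in $\cM$ and in $\cM_a$ agree at both $\theta$ and $X$, so $Y\ge Y_a$. If $m(X)\notin\cM_a$, the second bracket in \eqref{mon} gives $D\ge\tau_\omega$, so
$$Y-Y_a\ge\tau_\omega-\tau_0-2\beta|\zeta| .$$
By \eqref{tau}, $\E Y\ge\E Y_a-\ve$, which proves \eqref{cone} in this case.

Suppose next that $q_m(\theta)-q_l(\theta)<2\tau_\omega$ for some $l\notin\cM_a$. Then $P_l\omega\ne a$, so $v=(P_l-P_m)\theta$ satisfies $|v|\ge\gamma R_\omega$. Since $m(X)$ is a maximizer, the first bracket in \eqref{mon} gives
$$2D\ge q_l(X)-q_m(X)\ge-2\tau_\omega+2\langle v,\zeta\rangle-|\zeta|^2 .$$
By Lemma \ref{Lsmall} with $u=v/|v|$, we have $D\ge\tau_\omega$ with probability at least $c$. Since $D\ge0$, we get $\E Y\ge c\,\tau_\omega-\beta\mu\ge\mu\ge k\sigma$. This proves \eqref{cone}.

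\medskip
\emph{Step 3: all large signals.} Cover the sphere by finitely many sets $U_{\omega_i}$ and take a Lipschitz partition of unity $(\chi_i)$ subordinate to this cover. Extend it by $\chi_i(x)=\chi_i(x/|x|)$ and $\chi_i(0)=0$. Then $|\chi_i(X)-\chi_i(\theta)|\le C|\zeta|/|\theta|$ for $\theta\ne0$.

The map $b_\infty=\sum_i\chi_ib_{\omega_i}$ is tangent. With $\tau=\max_i\tau_{\omega_i}$,
$$\cD(\theta;b_\infty,\tau)\ge\sum_i\chi_i(\theta)\,\cD(\theta;b_{\omega_i},\tau_{\omega_i})-\frac{C'}{|\theta|} .$$
By \eqref{cone}, there is $R$ such that
\begin{equation}\label{far}
\cD(\theta;b_\infty,\tau)\ge k\sigma-3\ve\qquad\text{for }|\theta|>R .
\end{equation}
For every $\theta$ we also have $\cD(\theta;b_\infty,\tau)\ge-\beta_\infty\mu$, where $\beta_\infty=\sup|b_\infty|$.

\medskip
\emph{Step 4: bounded signals.} By \eqref{red},
$$|A(x)|^2\ge\max_m|P_mx|^2-2\max_m|p_m|\to\infty\qquad\text{as }|x|\to\infty .$$
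Also $|P_{m(X)}\zeta|\ge|A(X)|-|\theta|$. Hence, by the third term in \eqref{mon}, there is $t$ such that $D\ge1$ whenever $|\theta|\le R$ and $|\zeta|>t$. Condition $\mathbf N_2$), which is used only here, gives $c_1>0$ with
$$\E D\ge c_1\qquad\text{for }|\theta|\le R .$$
For $\eta>0$ put $f(x)=(1-\eta\ln(1+|x|))_+$. This function has compact support, and
$$|f(X)-f(\theta)|\,|A(X)|\le\frac{\eta\,|\zeta|\,|X|}{1+\min(|X|,|\theta|)}\le\eta|\zeta|(1+|\zeta|).$$
Consequently, for all $\theta$,
\begin{equation}\label{cut}
\E\langle\zeta,f(X)A(X)\rangle\ge f(\theta)\,\E D-2\eta\mu .
\end{equation}
Let $K=2(1+\beta_\infty)\mu/c_1$. Then choose $\eta$ so small that $2K\eta\mu\le\ve$ and $f(x)\ge1/2$ for $|x|\le R$. The map $b=b_\infty+KfA$ is tangent. For $|\theta|\le R$, inequality \eqref{cut} gives
$$\cD(\theta;b,\tau)\ge-\beta_\infty\mu+Kc_1/2-\ve=\mu-\ve\ge k\sigma-\ve .$$
For $|\theta|>R$, the inequalities \eqref{far}, \eqref{cut} and $D\ge0$ give $\cD(\theta;b,\tau)\ge k\sigma-4\ve$. This completes the induction.
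\end{proof}

We now multiply $A+b$ by the factor $(B+|x|^2)^{-1}$ of Stein \cite{St}.

\begin{proposition}\label{Pstein}
Let $k\ge3$ and $0<\ve<1$. There exist $B>0$ and a tangent map $H$ such that the function $G$ in \eqref{gain} satisfies
$$G(\theta)\ge\frac{(1-\ve)(k-2)^2\ls^2}{B+|\theta|^2}$$
for all $\theta$ and all laws in the class.
\end{proposition}

\begin{proof}
Put $\alpha=(k-2)\ls$ and take $(b,\tau)$ from Proposition \ref{Pkey} with $\ve\alpha/4$ in place of $\ve$. Let $\beta=\sup|b|$. For $B\ge1+4\beta^2$ define
$$H(x)=\alpha\,\frac{A(x)+b(x)}{B+|x|^2}.$$
This map is tangent, and $|H|\le\alpha/\sqrt B$. Below, the constants in $O(\cdot)$ do not depend on $B$, $\theta$ or the law. Set
$$\rho^2=B+|\theta|^2,\qquad r=\frac{\rho^2}{B+|X|^2},\qquad\Omega=\{|\zeta|\le\rho/2\}.$$
The bound on the third moment gives
\begin{equation}\label{tail}
\E|\zeta|^j\one_{\Omega^c}\le8\mu\rho^{j-3},\qquad j=0,1,2 .
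\end{equation}
Together with the bound on $|H|$, this shows that $\Omega^c$ contributes $O(B^{-1/2})$ to $\rho^2G(\theta)$.

On $\Omega$ we have $r\le4$ and
\begin{equation}\label{taylor}
r=1-\frac{2\langle\theta,\zeta\rangle}{\rho^2}+O\Big(\frac{|\zeta|^2}{\rho^2}\Big)=1+O\Big(\frac{|\zeta|}{\rho}\Big).
\end{equation}
By the definitions of $D$ and $Y$,
$$\alpha^{-1}\rho^2\langle\zeta,H(X)\rangle\ge rY+r\langle\zeta,A(\theta)\rangle .$$
Since $|Y|\le\tau+\beta|\zeta|$, relations \eqref{tail} and \eqref{taylor} yield
$$\E\,rY\one_\Omega=\E Y+O(\rho^{-1})\ge k\sigma-\ve\alpha/4+O(\rho^{-1}).$$
Since $|A(\theta)|\le\rho$ and $\langle\theta,A(\theta)\rangle=|A(\theta)|^2$, the same relations yield
$$\E\,r\langle\zeta,A(\theta)\rangle\one_\Omega=-\frac{2\sigma|A(\theta)|^2}{\rho^2}+O(\rho^{-1})\ge-2\sigma+O(\rho^{-1}).$$
Finally, $(|X|+\beta)^2\le(1+\beta^2/B)(B+|X|^2)$, so
$$\rho^2\,\E|H(X)|^2\one_\Omega\le\alpha^2(1+\beta^2/B)\,\E\,r\one_\Omega\le\alpha^2+O(B^{-1/2}).$$
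Adding these estimates and using $(k-2)\sigma\ge\alpha$, we obtain
$$\rho^2G(\theta)\ge(1-\ve/2)\alpha^2+O(B^{-1/2}).$$
It remains to take $B$ large.
\end{proof}

\section{Proofs}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}

By Proposition \ref{Pnoise}, Section 6 applies to the class of all laws of $\zeta$ with $Q\in\cQ$ and $n\ge1$. Note that $|\theta|^2\le n\|S\|^2$.

For Theorem \ref{T2}, take $H$ from Proposition \ref{Pstein}. Then $H(X)\in V_{\wh m}$, while $\wh S_{\wh m}-\wh S_\cH$ is orthogonal to $V_{\wh m}$. The assertion follows from \eqref{gain}.

For Theorem \ref{T1}, consider the auxiliary family consisting of $\cH$ and all intersections of the models, with the penalties of Lemma \ref{Lgraf}. Its only maximal member is $\cH$, so Proposition \ref{Pstein} applies with $k=d$. By Lemma \ref{Lgraf}, the subspace selected at $x$ lies in $W(x)$. Hence $H(x)\in W(x)$. By \eqref{faith}, $\wh S-\wh S_\cH$ is orthogonal to $H(X)$ for every faithful $\wh S$, and \eqref{gain} gives \eqref{main}. \qed

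\subsection{Proof of Theorem \ref{T3}}

Put $\varphi_m=(q_m+B)^{1/2}$ and $\varphi=\max_m\varphi_m$. Each $\varphi_m$ is a convex $1$-Lipschitz function of $P_mx$, and $\varphi_m\ge\max(\ell,|P_mx|)$. The estimator has the form \eqref{Sstar} with
$$H=\alpha A/\varphi^2,\qquad\alpha=(d_*-3)\ls/5,$$
and \eqref{gain} applies.

Let $m=m(\theta)$, $d_m=\dim V_m$, $\rho=\varphi(\theta)$ and $s=\varphi_m(X)/\rho$. For $l=m(X)$, the convexity of $\varphi_l$ gives
$$\frac{\langle\zeta,A(X)\rangle}{\varphi(X)}=\langle\zeta,\nabla\varphi_l(X)\rangle\ge\varphi_l(X)-\varphi_l(\theta)\ge\varphi(X)-\rho .$$
Since $\varphi(X)\ge\rho s$, it follows that
\begin{equation}\label{onemodel}
\langle\zeta,H(X)\rangle\ge\alpha(1-1/s),\qquad|H(X)|\le\frac{\alpha}{\rho s}.
\end{equation}
These bounds involve only the nonrandom model $m$.

Put $u=\langle P_m\theta,\zeta\rangle/\rho^2$, $v=|P_m\zeta|/\rho$ and $e=s-1$. Then $|u|\le v$, $|e|\le v$ and $s^2=1+2u+v^2$. Thus $e-u=(v^2-e^2)/2\in[0,v^2/2]$, and so $e^2\le u^2+v^3$. Using $1/s\le\rho/\ell$ and $1\le\rho/\ell$, we get
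$$1-\frac1s=e-e^2+\frac{e^3}s=u+\frac{v^2}2-\frac{3e^2}2+\frac{e^3}s\ge u+\frac{v^2}2-\frac{3u^2}2-\frac{5\rho v^3}{2\ell}.$$
We have $\E u=0$, $\E v^2=d_m\sigma/\rho^2$ and $\E u^2\le\sigma/\rho^2$. By \eqref{third} and Jensen's inequality, $\E|P_m\zeta|^3\le\mu_0d_m^{3/2}$. As $d_m\ge4$,
$$\rho^2\,\E(1-1/s)\ge\frac{(d_m-3)\sigma}2-\frac{d_m\ls}{16}\ge\frac{(d_m-3)\ls}4\ge\frac{5\alpha}4 .$$
Next, $1/s=1-e/s\le1+|P_m\zeta|/\ell$ and $\ell\ge40\sqrt{d_m\sigma}$, so $\E s^{-2}\le5/4$. By \eqref{onemodel},
$$\rho^2G(\theta)\ge\frac52\alpha^2-\frac54\alpha^2=\frac{(d_*-3)^2\ls^2}{20}.$$
Since $\rho^2\le B+n\|S\|^2$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{C1}}

Compare the values of \eqref{J} at $\wh\lambda$ and at the largest element of $\Lambda$. The terms with $j>d$ in the first sum are smallest at the latter. Therefore
$$\sum_{j=1}^d(1-\wh\lambda(j))^2X_j^2\le3n\us .$$
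Choose $\gamma>0$ below all nonzero numbers $1-\lambda(j)$, $\lambda\in\Lambda$, and put $T=\sqrt{3n\us}/\gamma$. For $j\le d$, the inequality $|X_j|>T$ then forces $\wh\lambda(j)=1$. Take as models the $d$ coordinate hyperplanes of $\cH$. Then $W(X)$ is spanned by the $\phi_j$ with $|X_j|>T$. Hence $\wh S_{\wh\lambda}$ is faithful, and Theorem \ref{T1} applies. \qed

\subsection{Proof of Proposition \ref{T4}}

Let $u$ be smooth and compactly supported, with $\int u^2=1$, and give $\theta$ the prior density $u^2$. By the van Trees inequality \cite{GL}, the Bayes risk for $\theta_j$ is at least
$$(\ls^{-1}+I_j)^{-1}\ge\ls-\ls^2I_j,\qquad I_j=4\int(\partial_ju)^2 .$$
Since $X$ has risk $d\ls$, the hypothesis implies
$$c\int\frac{u^2(\theta)}{B+|\theta|^2}\,d\theta\le4\ls^2\int|\nabla u|^2 .$$
Replace $u$ by $t^{-d/2}u(\cdot/t)$ and let $t\to\infty$. This gives the same inequality with $B=0$. For $d\le2$ and $u(0)\ne0$ its left side is infinite, which is impossible. For $d\ge3$, the sharp Hardy inequality states that the infimum of $\int|\nabla u|^2\big/\int|\theta|^{-2}u^2$ equals $(d-2)^2/4$. Hence $c\le(d-2)^2\ls^2$. \qed

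\subsection{Proof of Theorem \ref{T5}}

Fix $1<s<\sqrt p$ and put $\Gamma=[-s,s]^d$. We first show that for every $v\in\mathbb R^d$ there is an allowed law with an atom at $v$ and all other atoms in $\Gamma$. Let $\varrho$ be uniform on $\{-1,1\}^d$. Take $\zeta=v$ with probability $\eta$ and $\zeta=a+C\varrho$ otherwise, where
$$a=-\frac{\eta v}{1-\eta},\qquad C=\Big(\frac{I-\eta vv^{\top}}{1-\eta}-aa^{\top}\Big)^{1/2}.$$
This law has mean zero and covariance $I$. As $\eta\to0$, we have $a\to0$, $C\to I$ and $\E|\zeta|^3\to d^{3/2}<\mu$. So any small $\eta$ will do.

Write $\widetilde A=A-H$ and
$$g_\theta(x)=2\langle A(x)-\theta,H(x)\rangle-|H(x)|^2 .$$
The hypothesis says that $\E g_\theta(\theta+\zeta)\ge0$. Let $V_j$ be the span of the first $j$ coordinate vectors $e_1,\dots,e_j$. We prove by induction that $H=0$ on $V_j+\Gamma$. The case $j=d$ is the theorem.

On $\Gamma$ we have $A=0$, so $g_0=-|H|^2$. Taking $\theta=0$ and $v\in\Gamma$ above gives the case $j=0$.

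Assume that $H=0$ on $V_j+\Gamma$ for some $j<d$. For $\theta\in V_j$ and any $x\in\mathbb R^d$, use the law with $v=x-\theta$. Only the atom at $v$ can contribute, so $g_\theta(x)\ge0$. This is an affine function of $\theta\in V_j$, and hence its linear part vanishes. When $m(x)\le j$ we may also take $\theta=A(x)$. We obtain
$$H(x)\perp V_j\ \text{ for all }x,\qquad H(x)=0\ \text{ if }m(x)\le j .$$
On $V_{j+1}+\Gamma$ we have $m(x)\le j+1$, because $s^2<p$. Therefore, for $\theta\in V_{j+1}$ and $x\in V_{j+1}+\Gamma$,
\begin{equation}\label{oned}
g_\theta(x)=2(x_{j+1}-\theta_{j+1})H_{j+1}(x)-|H(x)|^2 .
\end{equation}

Fix $x\in V_{j+1}+\Gamma$ and write $x=\theta^0+v$, where $\theta^0=P_{V_{j+1}}x$ and $v\in\Gamma$. The construction above, carried out in $e_{j+1}^{\perp}$, gives a random vector $\zeta'$ in $\Gamma\cap e_{j+1}^\perp$ with an atom at $v$. Add to it $\pm e_{j+1}$ with an independent symmetric sign. For small $\eta$ the resulting law is allowed. For $i\in\mathbb Z$ put
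$$h_i=\E H_{j+1}(\theta^0+2ie_{j+1}+\zeta'),\qquad w_i=\E|H(\theta^0+2ie_{j+1}+\zeta')|^2 .$$
At $\theta=\theta^0+(2i+1)e_{j+1}$, the hypothesis and \eqref{oned} give
$$h_{i+1}-h_i\ge\frac{w_i+w_{i+1}}2\ge\frac{h_i^2+h_{i+1}^2}2 .$$
Thus $(h_i)$ is nondecreasing. It is bounded, since the inequality implies $(h_i+1)^2\le2$. Its limits at $\pm\infty$ vanish by the same inequality. So all $h_i$, and then all $w_i$, are zero. From $w_0=0$ we get $H(x)=0$. \qed

\subsection{Proof of Proposition \ref{T6}}

Take $\Pi=\kappa^{-2}\delta_\kappa$, $\sigma_1^2=\ls-\sigma_2^2>0$ and $\theta=Re_1$. Here $H=\alpha_{\wh m}A/|A|^2$. The Gaussian part of the first three coordinates makes $\E|H(X)|^{5/2}$ bounded in $R$. Hence \eqref{gain} remains valid.

All moments of $\zeta$ are finite. By H\"older's inequality, the event $|\zeta|>|R|/2$ contributes $o(1/|R|)$ to $G$. Outside this event, $RH(X)=\alpha_{\wh m}e_1+O(|\zeta|/|R|)$. Consequently
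\begin{equation}\label{skew}
\lim_{R\to\pm\infty}R\,G(Re_1)=2(\alpha_4-\alpha_3)\,\E\,\zeta_1\one_{\{|\zeta_4|>T\}} .
\end{equation}
Write $\zeta=\sigma_1Z+\sigma_2J$, where $Z$ is standard Gaussian and $J$ is the independent jump part. The function $F(t)=\P(|\sigma_1Z_4+t|>T)$ is even and has a bounded fourth derivative, and $F''(0)>0$. Both bounds are uniform for small $\sigma_2$. Moreover,
$$\E J_1J_4^2=\frac{\Pi(x^3)}{\sqrt n}\int_0^1\phi_1\phi_4^2\,dt=\frac\kappa{\sqrt n}.$$
Therefore
$$\E\,\zeta_1\one_{\{|\zeta_4|>T\}}=\sigma_2\,\E J_1F(\sigma_2J_4)=\frac{\kappa F''(0)}{2\sqrt n}\,\sigma_2^3+O(\sigma_2^5),$$
which is positive for all small $\sigma_2>0$. The limit \eqref{skew} is then nonzero, so $G(Re_1)<0$ for large $|R|$ and one of the two signs of $R$. \qed

\section{Conclusion}

In the model \eqref{model}, the improvement of least squares by shrinkage remains available after the model has been chosen from the data. It holds for every $n$, without a bound on the signal and without a Brownian part in the noise. One correction serves all faithful procedures, and it keeps the selected model. Moment conditions suffice for Stein's phenomenon before selection but not after it; infinite divisibility supplies what is missing.

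The constant $B$ in Theorems \ref{T1} and \ref{T2} is not explicit, and we have polynomial constants only under the assumptions of Theorem \ref{T3}. We do not know whether the third moment in \eqref{class} can be weakened.

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{Pnoise}}

The mean and covariance follow from the It\^o isometry and periodicity. For $\|f\|=1$, the martingale $M_t=n^{-1/2}\int_0^tf\,d\xi$ has a deterministic bracket, with $\langle M\rangle_n=\sigma$. Taylor's formula gives
$$|x+v|^3-|x|^3-3x|x|v\le3|x|v^2+|v|^3 .$$
By It\^o's formula, localization and Fatou's lemma,
$$\E|M_n|^3\le3\int_0^n\E|M_t|\,d\langle M\rangle_t+\frac{\sigma_2^3\,\kappa}{\sqrt n}\int_0^1|f|^3dt .$$
Since $\E|M_t|\le\langle M\rangle_t^{1/2}$, the first term is at most $2\sigma^{3/2}$. This proves \eqref{third}, and $\mathbf N_1$) follows.

Suppose that $\mathbf N_2$) fails. Then there are $t>0$ and variables $\eta_i=\langle u_i,\zeta^{(i)}\rangle$ with $\P(|\eta_i|>t)\to0$. They are infinitely divisible and have bounded third moments. A subsequence converges in law to a variable with values in $[-t,t]$ and, by uniform integrability, variance at least $\ls$. But a weak limit of infinitely divisible laws is infinitely divisible, and a non-degenerate infinitely divisible law has unbounded support \cite[Lemma 7.8 and Corollary 24.4]{Sa}. This is a contradiction. \qed

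\subsection{A one-sided lower bound}

\begin{lemma}\label{Lsmall}
Under $\mathbf N_1$) there is $c>0$, depending only on $\ls$ and $\mu$, such that for every unit vector $u$
$$\P\big(\langle u,\zeta\rangle\ge c,\ |\zeta|\le1/c\big)\ge c .$$
\end{lemma}

\begin{proof}
Let $\eta=\langle u,\zeta\rangle$ and $a=\ls^2/(4\mu)$. From $(\E\eta^2)^2\le\E|\eta|\,\E|\eta|^3$ and $\E\eta=0$ we get $\E\eta_+\ge2a$. On the other hand, $\E\eta_+\le a+(\mu\,\P(\eta>a))^{1/2}$. So $\P(\eta>a)\ge a^2/\mu$. Since $\P(|\zeta|>1/c)\le\mu c^3$, any sufficiently small $c$ works.
\end{proof}

\subsection{Selecting a subspace of all plausible models}

The following lemma is Graf's construction \cite{Gr}, restated as a selection rule.

\begin{lemma}\label{Lgraf}
Let $\mathcal L$ be a finite family of subspaces that contains $\cH$ and is closed under intersection, and let $T>0$. There are penalties $p_L$ such that, for every $x$, each maximizer $L\in\mathcal L$ of $|P_Lx|^2-p_L$ is contained in every $V\in\mathcal L$ with $\dist(x,V)\le T$.
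\end{lemma}

\begin{proof}
Nonnegative quadratic forms with the same kernel are comparable. So there is $C$ such that, for all $L,V\in\mathcal L$ and all $x$,
$$\dist^2(x,L\cap V)\le C\big(\dist^2(x,L)+\dist^2(x,V)\big).$$
Put $s_0=0$ and $s_{j+1}=s_j+C(s_j+T^2)+1$. Set $p_L=-s_j$ when $L$ has codimension $j$.

A maximizer $L$ minimizes $\dist^2(x,L)+p_L$. Let $j$ be its codimension. Comparison with $\cH$ gives $\dist^2(x,L)\le s_j$. Suppose that $\dist(x,V)\le T$ and $L\not\subset V$. Then $L\cap V$ has codimension at least $j+1$, and
$$\dist^2(x,L\cap V)+p_{L\cap V}\le C(s_j+T^2)-s_{j+1}<-s_j\le\dist^2(x,L)+p_L .$$
This contradicts the choice of $L$.
\end{proof}

\end{document}
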